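# Half the Dimensions Suffice for Nearly Idealized Self-Supervised Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Hashimoto, Ermon and Liang (2022) characterized the encoders that are exactly optimal for linear probing on all augmentation-invariant tasks. With $N$ equivalence classes, these encoders are invariant and have at least $N-1$ dimensions. We replace this all-or-nothing statement with a quantitative one. First, we determine the optimality gap of every encoder up to a universal constant factor. Second, we show that the dimension needed for a vanishing gap is asymptotically $N/2$. For fixed $\varepsilon>0$, dimension $(1/2+\varepsilon)N$ permits a gap of $O(1/N)$, simultaneously for all labelings, input distributions, sample sizes and empirical risk minimizers. In dimension $(1/2-\varepsilon)N$ with $N$ large, the best gap is of order $\varepsilon^2$, up to a factor $\log(1/\varepsilon)$.

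## 1 Introduction

Invariant self-supervised learning uses data augmentations to train an encoder, on top of which simple probes are later fitted. Dubois et al. [1] asked what such an encoder should ideally look like. Their main theorem says that it should send each of the $N$ classes of equivalent inputs to one point, keep the classes linearly predictable, and use at least $N-1$ dimensions. The theorem gives no information about an encoder that misses one of these requirements, and its authors list approximate optimality as an open direction.

We therefore ask: *how much does an encoder lose by violating the ideal requirements, and which of them remain necessary if a vanishing loss is allowed?* Our answers use the same tasks and the same worst-case risk as the main text of [1].

- **A characterization of every encoder.** The optimality gap is, up to universal constants, a population error plus a geometric measure of non-invariance (Theorem 1). The case of zero gap is the theorem of [1], with a necessary correction.
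- **Half the dimension.** The gap can tend to zero if and only if the dimension is at least $(1/2-o(1))N$ (Theorem 2).
- **Rates on both sides.** At a fixed distance above this threshold, the best gap is $\Theta(1/N)$ until the dimension reaches $N-1$. Below the threshold it grows quadratically, up to a logarithm.

All proofs are in the appendix.

## 2 Problem statement

### 2.1 Invariant tasks and linear probes

A finite input space $\mathcal X$ is partitioned into $N\ge2$ equivalence classes, indexed by $M:\mathcal X\to[N]$. An encoder is a map $\phi:\mathcal X\to\mathbb R^d$. It is *invariant* if it is constant on each class.

**Definition 1.** An *invariant task* $t=(p,y)$ consists of a distribution $p$ on $\mathcal X$ and a labeling $y:\mathcal X\to[k]$, with $2\le k\le N$, that is constant on each class.

A $k$-ary *linear probe* $f$ has affine scores $f_1,\dots,f_k:\mathbb R^d\to\mathbb R$. It predicts the label of highest score, with ties going to the smallest label, so its decision regions are convex. We allow a bias term, as the dimension $N-1$ in [1] requires. The risk $R_t(\phi,f)$ is the probability under $p$ of a wrong prediction.

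### 2.2 Nearly idealized representations

Following [1], we score an encoder by its worst empirical risk minimizer (ERM) on a sample $\mathcal D$ of $n$ independent examples:

$$W_n(\phi)=\sup_t\ \mathbb E_{\mathcal D}\ \max_{f\text{ an ERM for }\mathcal D}R_t(\phi,f).$$

Its *population error* is

$$A(\phi)=\sup_t\min_f R_t(\phi,f).$$

The encoder is *population optimal* if $A(\phi)=0$. Let $W_n^*$ be the infimum of $W_n$ over population-optimal encoders of any dimension. A population-optimal encoder is *sample optimal* if it attains $W_n^*$ for every $n$.

**Definition 2.** The *optimality gap* of $\phi$, and the best gap in dimension $d$, are

$$\Delta(\phi)=\sup_{n\ge1}\big(W_n(\phi)-W_n^*\big),\qquad \Delta^*(N,d)=\inf_{\phi:\mathcal X\to\mathbb R^d}\Delta(\phi).$$

## 3 A quantitative framework for linear probes

### 3.1 Characterizing nearly optimal encoders

A sample-optimal encoder incurs errors only on classes that are absent from the sample. There are two ways to do worse.

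**Population error.** Some task may have no accurate probe. More data cannot repair this, so the gap is at least $A(\phi)$.

**Failure of invariance.** A probe may fit the sampled points of a class and still cut off an unsampled one. By convexity, this can only happen outside the convex hull of the fitted points. Let $v_i$ be the largest number of distinct representations of class $i$ that are in convex position, meaning that none lies in the convex hull of the others. Define

$$v(\phi)=\sum_{i=1}^N(v_i-1).$$

Any two distinct points are in convex position, so $v(\phi)=0$ exactly when $\phi$ is invariant.

These two effects account for the whole gap.

**Theorem 1.** *Every encoder, of any dimension, satisfies*

$$\max\Big\{A(\phi),\ \frac1{100}\min\Big(1,\frac{v(\phi)}N\Big)\Big\}\ \le\ \Delta(\phi)\ \le\ 5A(\phi)+20\,\frac{v(\phi)}N .$$

*In particular, $\phi$ is sample optimal if and only if it is invariant and its $N$ class representations are affinely independent.*

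The last sentence corrects [1, Theorem 1], whose dimension condition concerns the linear span. For $N=4$, represent the classes by the points $z_c=(\pm1,\pm1,1)$. They span $N-1$ dimensions, and the scores $\langle z_c,\cdot\rangle$ recover $M$. Yet no probe fits the XOR of the first two coordinates. The condition must be placed on the affine hull.

### 3.2 The impact of dimensionality on the gap

By Theorem 1, a nearly optimal encoder is exactly invariant on nearly all classes. The dimension requirement is more flexible.

**Why $N/2$.** Cover [2] showed that slightly more than $N/2$ dimensions suffice to separate a *typical* binary labeling of points in general position. We need a single encoder that handles *every* labeling, even when the input distribution concentrates on the classes that are hardest to fit.

**Worst-case binary tasks.** We place random signs on coordinates of very different scales. A probe can then read the classes in order, using one coordinate until it fails and then moving to the next. A typical labeling consumes $N/2$ coordinates. A probe may also accept an error instead of moving on. We follow about $T$ error budgets at once and show that they use nearly independent randomness. Their average consumption is concentrated enough for a union bound over all tasks.

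**Proposition 1.** *For every integer $1\le T\le N/2$ there are $z_1,\dots,z_N\in\mathbb R^D$, with*

$$D\le \frac N2+1+\frac{4N}{\sqrt T}-\frac{\sqrt{TN}}8,$$

*such that the following holds. For every $y\in\{\pm1\}^N$ and every distribution $q$ on $[N]$, some $w\in\mathbb R^D$ has all $\langle w,z_j\rangle\ne0$ and*

$$q\{j:\operatorname{sign}\langle w,z_j\rangle\ne y_j\}\le 4T/N.$$

**Many labels.** Labels that cover few classes can be fitted exactly with a few polynomial features. The remaining labels are few, so they can be encoded by a small number of binary tasks. Theorem 1 then converts the population guarantee into one for all ERMs and all sample sizes.

**Theorem 2.** *We have $\Delta^*(N,d)=0$ for $d\ge N-1$. For $1\le d\le N-2$, put $\varepsilon=\big|\frac{d+1}N-\frac12\big|$. There is a universal constant $C$ such that:*

**(a)** *If $d+1>N/2$, then*

$$\frac1N\le\Delta^*(N,d)\le\frac{C\log(1/\varepsilon)}{\varepsilon^2N}.$$

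**(b)** *If $d+1<N/2$ and $\varepsilon\ge N^{-1/4}$, then*

$$\frac{\varepsilon^2}{4\log(1/\varepsilon)}\le\Delta^*(N,d)\le C\varepsilon^2\log(1/\varepsilon).$$

**(c)** *If $\varepsilon<N^{-1/4}$, then $\Delta^*(N,d)\le C\log N/\sqrt N$.*

*Consequently, $\Delta^*(N,d_N)\to0$ as $N\to\infty$ if and only if $\liminf d_N/N\ge1/2$.*

For example, dropping one dimension from $N-1$ already costs $1/N$, while dropping $49\%$ of them costs only $O(1/N)$.

## 4 Summary of insights and relation to previous work

**Idealized representations.** The framework and the exact characterization are from [1]. The effect of dimension on probing has since been studied empirically [3] and in a high-dimensional model of pretraining [4]. Luthra et al. [5] bound the few-shot error of a given task by its overlap with a spectral subspace. Our bounds concern the worst task and the worst ERM, and they are two-sided.

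**The benchmark risk.** We identify $W_n^*$ with the largest expected missing mass on $N$ atoms, a quantity analyzed by Berend and Kontorovich [6]. The value $(1-1/N)^n$ stated in [1, Proposition 1] is correct for $n<N$. For $n\ge N$ the true order is $N/n$ (Lemma 1). Our proofs do not rely on the results of [1].

**Approximate sign-rank.** For binary tasks, the dimension needed to make $A(\phi)$ small is, up to the bias coordinate, the approximate sign-rank [7] of the class of all labelings. Chornomaz, Moran and Waknine [7] gave a Helly-type lower bound. Bindua, Hatami, Karimi and Robere [8] gave a counting lower bound that is linear in the VC dimension. The lower bounds in Theorem 2 follow these standard arguments. Our contribution there is the upper bounds.

**Radon partitions with tolerance.** Our configurations realize Lawrence oriented matroids [9], and our paths are a version of the "travels" of Ramírez Alfonsín [10]. He constructed about $5d/3$ points in $\mathbb R^d$ on which every binary labeling becomes separable after one deletion.

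The closest result to Theorem 2 is that of García-Colín and Larman [11], who obtained about $2d+t$ points with $t\ge2$ deletions. Together with counting, this already gives the threshold $N/2$ for *two labels and the uniform distribution*. In that special case, their error bound above the threshold is better than ours. However, their result does not control which points are deleted, so it gives no bound on $A(\phi)$.

Proposition 1 holds for all distributions. Below the threshold it improves on [11] even for the uniform distribution: the error is $O(\varepsilon^2)$, whereas discarding the surplus points gives $O(\varepsilon)$.

**Techniques.** Lemma 3 combines a count in the style of Clarkson and Shor [12] with shifted symmetrization [13]. It is related to the logarithm-free bounds for intersection-closed classes [14]. The budget process in Proposition 1 resembles last-passage percolation [15], which suggested the term $\sqrt{TN}$. The multiclass step uses two classical devices, the neighborliness of the moment curve and binary output codes.

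## 5 Summary and outlook

We determined the optimality gap of every encoder up to constants. Invariance remains necessary on almost all classes when a vanishing gap is allowed, while the dimension requirement falls by exactly a factor of two.

Several limitations remain. First, the bounds in Theorem 2(b) differ by logarithms. We also do not know the right dependence on $\varepsilon$ in (a), or the right rate in (c). Second, our encoders have coordinates of very different magnitudes. We prove no margin guarantee and do not claim that a self-supervised objective learns them. Finally, we keep the deterministic labels and worst-case ERMs of the main text of [1]. For a fixed rule such as the maximum-margin probe, a different measure of non-invariance may be appropriate.

---

# Appendix

## A Preliminaries

Logarithms are natural unless marked otherwise. We use Radon's theorem, Hall's marriage theorem, and the following standard facts.

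**(F1) Bounded differences** [16]. Let $Z$ be a function of independent variables, and suppose that changing the $r$-th variable changes $Z$ by at most $c_r$. Then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\exp(\theta^2\sum_rc_r^2/8)$ for all real $\theta$.

**(F2) Counting.** Binary probes produce at most $\sum_{i\le d+1}\binom Ni$ labelings of $N$ points in $\mathbb R^d$ (Sauer–Shelah). For $\varepsilon>0$ and $0<a\le1$,

$$\sum_{i\le(1/2-\varepsilon)N}\binom Ni\le2^Ne^{-2\varepsilon^2N},\qquad \sum_{i\le aN}\binom Ni\le(e/a)^{aN}.$$

**(F3) Mean deviation.** For independent $B,B'\sim\mathrm{Bin}(L,1/2)$, we have $\mathbb E|B-B'|=L\binom{2L}L4^{-L}\ge\sqrt L/2$.

We also record two immediate observations.

**(O1)** If $A(\phi)=0$, every invariant labeling is fitted on all of $\mathcal X$ by some probe. Otherwise $A(\phi)\ge1/|\mathcal X|$, and $A(\phi)\ge1/N$ if $\phi$ is invariant. To see this, take $p$ uniform on $\mathcal X$, or uniform on one representative per class.

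**(O2)** Restricting $\mathcal X$ to a subset that meets every class cannot increase $A$ or $W_n$.

For a fixed $n$, write

$$h(x)=x(1-x)^n,\qquad \bar h(x)=h\big(\min\{x,\tfrac1{n+1}\}\big),\qquad h_*=h\big(\tfrac1{n+1}\big).$$

The function $h$ is increasing and concave on $[0,\frac1{n+1}]$, and $h_*$ is its maximum on $[0,1]$. Hence $\bar h$ is concave, nondecreasing and at least $h$. Also $\frac1{e(n+1)}\le h_*\le\frac1{n+1}$.

## B Proofs

### B.1 The benchmark risk

**Lemma 1.** *Let $m_n=\max_q\sum_ih(q_i)$, where $q$ ranges over distributions on $[N]$.*

1. *If $n<N$, then $m_n=(1-1/N)^n$. If $n\ge N$, then $(N-1)h_*\le m_n\le Nh_*$.*
2. *Suppose that $A(\phi)=0$. If $\phi$ is invariant, then $W_n(\phi)=m_n$. Otherwise $W_n(\phi)\ge m_n+(2N)^{-n-1}$.*

*In particular, $W_n^*=m_n$.*

*Proof.* By concavity, $\sum_ih(q_i)\le N\bar h(1/N)$. For $n<N$ the uniform distribution attains this bound. For $n\ge N$, the lower bound follows by giving $N-1$ atoms mass $1/(n+1)$ each.

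Now let $A(\phi)=0$, and consider a binary task with class masses $q$. Given a sample, keep the labels of the sampled classes and reverse the others. By (O1), some probe fits this new labeling. It is an ERM, and its risk is the mass of the unsampled classes, which has mean $\sum_ih(q_i)$. Thus $W_n(\phi)\ge m_n$. If $\phi$ is invariant, every ERM for every task is correct on all sampled classes, so equality holds.

Suppose instead that class 1 contains $x,x'$ with $\phi(x)\ne\phi(x')$. Take a maximizer $q$ with $q_1\ge1/N$, and split the mass of class 1 equally between $x$ and $x'$. Give label 1 to class 1 and label 2 to the other classes. Some affine function $g$ is positive on the representations of class 1 and negative on all others. After a small perturbation and renaming, $g(\phi(x))>g(\phi(x'))$.

With probability $(q_1/2)^n$ the sample contains only $x'$. The probe that predicts 1 exactly where $g\le g(\phi(x'))$ is then an ERM. It errs on all unsampled classes and also on $x$. This adds $(q_1/2)^{n+1}$ to the previous lower bound.

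Finally, the one-hot encoding of $M$ is invariant and population optimal, so $W_n^*=m_n$. ∎

### B.2 Nearly optimal encoders (Section 3.1)

We begin with the lower bound. The idea is to use labels that are absent from the sample to cut off unsampled points.

**Lemma 2.** *We have $\Delta(\phi)\ge A(\phi)$ and $\Delta(\phi)\ge\frac1{100}\min(1,v(\phi)/N)$.*

*Proof.* The first claim holds because $W_n(\phi)\ge A(\phi)$ and $m_n\to0$. For the second, assume $v=v(\phi)\ge1$.

If $N\le5$, use (O2) to restrict to $N+1$ inputs that meet every class and on which $\phi$ is still not invariant. If the restriction has positive population error, then $\Delta\ge1/6$ by (O1). Otherwise Lemma 1 with $n=1$ gives $\Delta\ge1/100$.

Let $N\ge6$. We may assume that different classes share no representation, since otherwise $A\ge1/2$. Put

$$u=\min\{v,\lfloor(N-2)/4\rfloor\}\ge\min\{v,N/9\},\qquad n=\lfloor N/2\rfloor .$$

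Choose $N+u$ inputs, at least one per class, whose representations are distinct and in convex position within each class. We call these representations the *points*. Let $p$ be uniform on the chosen inputs, and let $y=M$. We show that every sample of size $n$ has an ERM that errs on all unsampled points.

*Free labels.* Call a class *free* if it is unsampled and has exactly one point. We use the same word for its label and its point. There are at least $N-u-n\ge u+1$ free classes.

Take any ERM $f$, and replace the scores of all unsampled labels by a very negative constant. Then subtract $c\eta$ from the score of each label $c$, for a small $\eta>0$. Every correct sample prediction is preserved, so $f$ is still an ERM. At each point it now predicts a sampled label, with a strict winner.

*Cutting off points.* Let $U$ be the set of unsampled points that $f$ classifies correctly. They belong to sampled classes, so $|U|\le u$. For $z\in U$ in class $i$, choose an affine function $g_z$ that is positive at $z$ and negative at the other points of class $i$. Perturb the constant terms so that, at each point, the values of the functions $g_z$ are distinct and nonzero.

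Introduce an auxiliary score $f_i+\delta g_z$ for each such $z$. For small $\delta>0$ there is a strict winner at every point, and this score can win only where $f$ predicted $i$. Hence no auxiliary score wins at a correctly classified sample point, while every point of $U$ is won by an auxiliary score.

*Assigning labels.* Suppose that one auxiliary score wins all the free points. Choose an affine function $g$ that vanishes at no point and has opposite signs at two free points. Replace that score by its two perturbations by $\pm\delta'g$, with $\delta'$ small. In either case, there are now at most $u+1$ auxiliary scores, and none wins all the free points.

Join each auxiliary score to the free labels whose points it does not win. Each score has a neighbor, and any two scores together are joined to all free labels. By Hall's theorem, the scores can be assigned to distinct neighboring labels. Install them as the scores of those labels.

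The resulting probe keeps all correct sample predictions, so it is an ERM. It errs on the free points by the choice of assignment. Every other unsampled point either keeps a wrong label or receives a free label, which is also wrong. Therefore

$$\Delta\ge\Big(1-\frac1{N+u}\Big)^n-\Big(1-\frac1N\Big)^n\ge\frac nN\cdot\frac u{N+u}\Big(1-\frac1N\Big)^{n-1}\ge\frac37\cdot\frac{4u}{5N}\cdot\frac12\ge\frac u{6N}.$$

This is at least $\frac1{54}\min(1,v/N)$. ∎

For the upper bound, fix a task $(p,y)$ and let $\hat p$ be the empirical distribution. Let $J$ be the union of the classes on which $\phi$ is not constant. Let $V$ be the sum of $v_i$ over these classes, so that $V\le2v(\phi)$. Write $E_f$ for the set of inputs in $J$ that $f$ misclassifies.

**Lemma 3.** *We have $\mathbb E\max_f\big[p(E_f)-4\hat p(E_f)\big]\le5V/n$.*

*Proof.* Identify inputs that have the same class and the same representation. We first show that, for every $S\subseteq J$ and $0<\rho<1$,

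$$\sum_E\rho^{|E|}\le(1-\rho)^{-V},\tag{1}$$

where $E$ ranges over the distinct sets $E_f\cap S$.

Run the following random process. By a fixed rule, select an undecided element of $S$ whose representation is extreme among the undiscarded elements of $S$ in its class. Discard it with probability $\rho$, and keep it otherwise. Stop when there is no such element. Kept elements remain extreme, so at most $V$ are kept.

For $E=E_f\cap S$, consider the run that discards a selected element exactly when it lies in $E$. This run has probability at least $\rho^{|E|}(1-\rho)^V$. When it stops, each undiscarded element lies in the convex hull of the kept elements of its class. Decision regions are convex, so $f$ is correct on that element. The discarded set is therefore exactly $E$. Distinct sets give distinct runs, which proves (1).

Now let $x_1,\dots,x_n$ be the sample and $x'_1,\dots,x'_n$ an independent copy. By Jensen's inequality, the expectation in the lemma is at most $\frac1n\mathbb E\max_EZ_E$, where

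$$Z_E=\sum_l\big(1_E(x'_l)-4\cdot1_E(x_l)\big)$$

and $S$ is the part of $J$ that occurs in either sample. Condition on the unordered pairs $\{x_l,x'_l\}$, so that their orders are independent and uniform.

Put $\theta=\log(3/2)$ and $\rho=(e^\theta+e^{-4\theta})/2<0.85$. A pair with zero, one or two members in $E$ contributes to $\mathbb Ee^{\theta Z_E}$ a factor $1$, $\rho$ or $e^{-3\theta}\le\rho^2$, respectively. Thus $\mathbb Ee^{\theta Z_E}\le\rho^{|E|}$. By (1),

$$\mathbb E\max_EZ_E\le\frac1\theta\log\sum_E\rho^{|E|}\le\frac{V\log(1/0.15)}{\log(3/2)}\le5V.\qquad∎$$

**Lemma 4.** *If $B\sim\mathrm{Bin}(n,q)$, then $\mathbb E(q-4B/n)_+\le\bar h(q)$.*

*Proof.* If $q\le4/n$, the left side equals $h(q)$. Otherwise $nq>4$, so $n\ge5$ and $\bar h(q)=h_*$. The inequality $x_+\le\frac4{3e}e^{3x/4}$ gives

$$\mathbb E(q-4B/n)_+\le\frac4{3en}\exp\Big(nq\big(\tfrac34-1+e^{-3}\big)\Big)\le\frac{4e^{-0.8}}{3en}\le\frac{0.6}{en}\le h_*.\qquad∎$$

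**Proof of Theorem 1.** The lower bound is Lemma 2.

For the upper bound, note that $(\hat p,y)$ is itself an invariant task, so every ERM has empirical risk at most $A$. Let $q_i$ and $\hat q_i$ be the true and empirical class masses. Let $I$ index the classes on which $\phi$ is constant. A probe is either right or wrong on the whole of such a class. Every ERM $f$ therefore satisfies

$$R_t(\phi,f)\le4A+\sum_{i\in I}(q_i-4\hat q_i)_++\big[p(E_f)-4\hat p(E_f)\big].$$

By Lemmas 3 and 4, the expected risk of the worst ERM is at most

$$4A+\sum_{i\in I}\bar h(q_i)+P,\qquad\text{where } P=\min\{p(J),5V/n\}.\tag{2}$$

If $n\ge N$, the sum in (2) is at most $Nh_*\le m_n+1/N$. So (2) is at most $m_n+4A+(10v+1)/N$.

If $n<N$, concavity and monotonicity of $\bar h$ bound the sum by $Nh((1-P)/N)$. On $[0,1/N]$ we have

$$h'(x)=(1-x)^{n-1}\big(1-(n+1)x\big)\ge1-2n/N.$$

Hence $Nh((1-P)/N)+P\le m_n+2nP/N\le m_n+20v/N$.

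Combining the two cases gives $\Delta\le4A+\max\{10v+1,20v\}/N$. This proves the upper bound when $v\ge1$. When $v=0$ and $A>0$, use $1/N\le A$ from (O1). When $v=A=0$, Lemma 1 gives $\Delta=0$.

Since $\Delta\ge A$, sample optimality is equivalent to $\Delta=0$, and hence to $A=v=0$. If the class representations of an invariant encoder are affinely independent, affine functions interpolate arbitrary scores, so $A=0$. If they are dependent, Radon's theorem gives a binary labeling that no probe fits. ∎

### B.3 Binary tasks (Proposition 1)

Let $a_{ij}$, for rows $i\ge1$ and columns $j\in[N]$, be independent uniform signs.

**Step 1: discretizing the tasks.** Given $q$, put $\kappa_j=1+\lfloor Nq_j/2\rfloor$. Then

$$\kappa_j\ge1,\qquad\sum_j\kappa_j\le3N/2,\qquad q_j\le2\kappa_j/N.\tag{3}$$

At least $N/2$ columns have $\kappa_j=1$. The vector $\kappa$ is determined by its set of partial sums, so there are at most $2^{5N/2}$ pairs $(y,\kappa)$. Fix one such pair until the union bound in Step 5.

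**Step 2: paths and budgets.** A *path of length $j$* consists of rows $1=r(0)\le r(1)\le\dots\le r(j)$ and signs $\sigma_1,\dots,\sigma_{r(j)}$. It *errs* at column $l\le j$ if $\sigma_{r(l)}a_{r(l),l}\ne y_l$. Its *cost* is the sum of $\kappa_l$ over those columns.

For an integer budget $b\ge0$, let $H_j(b)$ be the least final row of a path of length $j$ and cost at most $b$. Moving to a new row always allows a correct prediction, so $H_j(b)$ is finite. It is nonincreasing in $b$ and depends only on the first $j$ columns. Also $H_0(b)=1$.

Condition on the first $j-1$ columns. For each value $r$ taken by $H_{j-1}$, select by a fixed rule a cheapest path of length $j-1$ that ends in row $r$. Let $\xi_r$ indicate that this path would err at column $j$ if it stayed in row $r$. The variable $\xi_r$ is determined by the fresh sign $a_{rj}$, so the $\xi_r$ are independent fair coins.

Call $b$ *mobile* if it is among the $\kappa_j$ smallest budgets that share its value of $H_{j-1}$. We claim that

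$$H_j(b)\le H'(b):=H_{j-1}(b)+\xi_{H_{j-1}(b)}\,1\{b\text{ mobile}\}.\tag{4}$$

Let $r=H_{j-1}(b)$. The selected path for row $r$ has cost at most $b$. It can be extended at no cost by staying in row $r$ if $\xi_r=0$, and by moving to row $r+1$ with a suitable sign otherwise. If $b$ is not mobile, then $H_{j-1}(b-\kappa_j)=r$, so the path can afford to stay even if it errs. This proves (4).

**Step 3: a potential.** For independent $B_m,B'_m\sim\mathrm{Bin}(m,1/2)$, define

$$\Psi_m(x,x')=\mathbb E\min\{x+B_m,\ x'+B'_m\}-m/2.$$

This function is jointly concave, and it is nondecreasing and 1-Lipschitz in each argument. Adding $c$ to both arguments adds $c$ to its value. For independent fair coins $\xi,\xi'$,

$$\mathbb E\Psi_{m-1}(x+\xi,x'+\xi')=\Psi_m(x,x')+\tfrac12.\tag{5}$$

Let $L=\lfloor N/(2T)\rfloor\ge N/(4T)$. By (F3), we have $\Psi_L(x,x)=x-\gamma$ with $\gamma\ge\sqrt L/4$. In particular, $T\gamma\ge\sqrt{TN}/8$.

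Mark $TL$ columns that have $\kappa_j=1$. Split $[N]$ into $T$ consecutive intervals, called *epochs*, each containing $L$ marked columns. During epoch $\nu\in[T]$, after $j$ columns have been read in total, define

$$\Phi=\sum_{b=\nu-1}^{\nu+T-2}\Psi_m\big(H_j(b),H_j(b+1)\big),$$

where $m$ is the number of marked columns of this epoch that are still unread. Let $G_j$ be the change in $\Phi$ caused by reading column $j$.

Let $S_\nu$ be the value of $\sum_{b=\nu}^{\nu+T-1}H_j(b)$ at the end of epoch $\nu$, and put $S_0=T$. At the start of epoch $\nu$ we have $m=L$, and monotonicity gives $\Phi\le S_{\nu-1}-T\gamma$. At its end we have $m=0$ and $\Phi=S_\nu$. Summing over the epochs gives

$$T\,H_N(2T)\le S_T\le T-T^2\gamma+\sum_{j=1}^NG_j.\tag{6}$$

**Step 4: one column.** Condition on the first $j-1$ columns. Let $G'_j$ be the change in $\Phi$ obtained by using $H'$ in place of $H_j$. By (4), $G_j\le G'_j$. We show that each of the $T$ summands of $G_j'$ has mean at most $1/2$.

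- If column $j$ is unmarked, $m$ is unchanged and each argument increases by at most $1/2$ in mean. The claim follows from concavity and monotonicity.
- If column $j$ is marked, then $\kappa_j=1$, so each row has only one mobile budget. The increments at $b$ and $b+1$ are each zero or a coin, and they are never the same coin. The claim follows from (5) and monotonicity.

Thus $\mathbb EG'_j\le T/2$.

The potential involves $T+1$ budgets, each appearing in at most two summands. Let $n_r\le\kappa_j$ count those that are mobile and lie in row $r$. Changing $\xi_r$ changes $G'_j$ by at most $2n_r$, and

$$\sum_r(2n_r)^2\le4\kappa_j(T+1)\le8\kappa_jT.$$

By (F1), for $\theta>0$,

$$\mathbb E\big[e^{\theta(G_j-T/2)}\mid\text{first }j-1\text{ columns}\big]\le e^{\theta^2\kappa_jT}.$$

**Step 5: all tasks at once.** Multiplying these conditional bounds and using (3) gives

$$\mathbb E\exp\Big(\theta\sum_j(G_j-T/2)\Big)\le e^{3\theta^2NT/2}.$$

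Markov's inequality with $\theta=4/(3\sqrt T)$ yields

$$\Pr\Big[\sum_jG_j\ge TN/2+4N\sqrt T\Big]\le e^{-8N/3}.$$

Since $2^{5N/2}e^{-8N/3}<1$, some choice of the signs $a_{ij}$ avoids this event for every pair $(y,\kappa)$. Fix such a choice. By (6), every pair has a path of length $N$ and cost at most $2T$ that stays within the first

$$D=\Big\lfloor\frac N2+1+\frac{4N}{\sqrt T}-\frac{\sqrt{TN}}8\Big\rfloor$$

rows. By (3), the columns where this path errs have $q$-mass at most $4T/N$.

**Step 6: from paths to probes.** Define $z_j=(a_{ij}16^{ij})_{i=1}^D$. Given a path, extend its signs arbitrarily to all $D$ rows, and put

$$\tau_l=\#\{j\in[N]:r(j)<l\}+\tfrac12,\qquad w_i=\sigma_i16^{-(\tau_1+\dots+\tau_i)}.$$

The $i$-th term of $\langle w,z_j\rangle$ has absolute value $16^{\sum_{l\le i}(j-\tau_l)}$. We have $j-\tau_l\ge1/2$ for $l\le r(j)$, and $j-\tau_l\le-1/2$ for $l>r(j)$. In absolute value, the $i$-th term is therefore at most $4^{-|i-r(j)|}$ times the term of index $r(j)$.

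Since $2\sum_{m\ge1}4^{-m}<1$, the inner product is nonzero and has sign $\sigma_{r(j)}a_{r(j),j}$. So $w$ errs exactly where the path does. ∎

### B.4 The dimension threshold (Theorem 2)

We first pass from two labels to any number of labels.

**Lemma 5.** *Let $z_j$, $D$ and $T$ be as in Proposition 1, and let $0\le s<N-1$ be an integer. The invariant encoder*

$$\phi(x)=(z_j,\ j,\ j^2,\dots,\ j^{2s}),\qquad j=M(x),$$

*has dimension $D+2s$ and satisfies*

$$\Delta(\phi)\le\frac{20T}N\Big\lceil\log_2\frac N{s+1}\Big\rceil.$$

*Proof.* Fix a task, and view $y$ as a function on $[N]$. Call a label *large* if it covers more than $s$ classes. There are at most $N/(s+1)$ large labels, so they can be given distinct codewords $\beta(c)\in\{\pm1\}^\ell$, where $\ell=\lceil\log_2(N/(s+1))\rceil$.

Each bit $b$ defines a binary labeling of the classes with large labels. Extend it arbitrarily to the other classes, and take $w_b$ from Proposition 1, with $q$ the class masses of the task. Use the scores

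$$f_c(j)=\begin{cases}\sum_{b=1}^\ell\beta_b(c)\langle w_b,z_j\rangle&\text{if $c$ is large},\\[3pt] K\Big(\frac12-\prod_{i:\,y(i)=c}(j-i)^2\Big)&\text{otherwise}.\end{cases}$$

These are affine in $\phi$. A score of the second kind equals $K/2$ on the classes of its own label and is at most $-K/2$ elsewhere.

For $K$ large enough, every class whose label is not large is therefore classified correctly. A class with a large label is classified correctly whenever all $\ell$ signs are correct, because its own codeword is then the unique maximizer. Thus $A(\phi)\le4T\ell/N$, and Theorem 1 gives $\Delta(\phi)\le5A(\phi)$. ∎

**Proof of Theorem 2.** For $d\ge N-1$, map the classes to the vertices of a simplex and apply Theorem 1. Padding an encoder with zeros does not change its gap, so below it suffices to construct encoders of dimension at most $d$.

*Upper bound in (a).* Take $T=\lceil144/\varepsilon^2\rceil$ and $s=\lfloor\varepsilon N/6\rfloor$. If $T>N/2$, the claimed bound exceeds 1 for a suitable universal $C$, and there is nothing to prove. Otherwise $\varepsilon N\ge6$, and

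$$D+2s+1\le\frac N2+2+\frac{\varepsilon N}3+\frac{\varepsilon N}3\le\Big(\frac12+\varepsilon\Big)N=d+1.$$

Lemma 5 gives the bound, since $N/(s+1)\le6/\varepsilon$.

*Upper bounds in (b) and (c).* For any $N^{-1/4}\le\eta<1/2$, we show that

$$d+1\ge(1/2-\eta)N\quad\Longrightarrow\quad\Delta^*(N,d)\le C\eta^2\log(1/\eta).\tag{7}$$

Take $T=\lceil1024\eta^2N\rceil\le1025\eta^2N$ and $s=\lfloor\eta N/4\rfloor$. The case $T>N/2$ is again trivial. Otherwise $\sqrt{TN}/8\ge4\eta N$ and $4N/\sqrt T\le\sqrt N/(8\eta)\le\eta N/8$. Since $\eta N\ge1$,

$$D+2s+1\le\frac N2+2+\frac{\eta N}8-4\eta N+\frac{\eta N}2\le\Big(\frac12-\eta\Big)N.$$

Lemma 5 gives (7), since $N/(s+1)\le4/\eta$. Take $\eta=\varepsilon$ for (b), and $\eta=N^{-1/4}$ for (c). The cases $N\le16$ of (c) are absorbed in $C$.

*Lower bounds.* Let $\phi$ be any encoder into $\mathbb R^d$ with $d\le N-2$, and choose one input per class. Recall that $\Delta(\phi)\ge A=A(\phi)$. By Radon's theorem, any $d+2$ of the chosen inputs have a binary labeling that no probe fits. The uniform distribution on them gives $A\ge1/(d+2)\ge1/N$.

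Now let $d+1=(1/2-\varepsilon)N$, and use the uniform distribution on all the chosen inputs. Each of their $2^N$ binary labelings is within Hamming distance $AN$ of a labeling produced by a probe. By (F2),

$$2^N\le2^Ne^{-2\varepsilon^2N}(e/A)^{AN},\qquad\text{so}\qquad A\log(e/A)\ge2\varepsilon^2.$$

Put $\lambda=\log(1/\varepsilon)$ and $x=\varepsilon^2/(4\lambda)<1$. Then

$$x\log(e/x)=\frac{\varepsilon^2}{4\lambda}\big(1+\log(4\lambda)+2\lambda\big)\le\tfrac32\varepsilon^2.$$

The function $x\log(e/x)$ is increasing on $(0,1]$, so $A\ge\varepsilon^2/(4\lambda)$.

*The threshold.* If $\liminf d_N/N\ge1/2$, then (7) eventually applies for every fixed $\eta\in(0,1/2)$, so $\Delta^*(N,d_N)\to0$. Otherwise the lower bound in (b) keeps $\Delta^*(N,d_N)$ away from zero along a subsequence. ∎
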